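\documentclass[11pt]{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\algo}{\textsl{JointExp}}
\newcommand{\eps}{\varepsilon}

\title{A Telescoping Proof for Differentially Private Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Releasing several quantiles of a sensitive dataset one at a time divides the privacy budget among them. The \algo{} algorithm of Gillenwater, Joseph, and Kulesza avoids this by drawing all $m$ estimates from one exponential mechanism. Their main theorem says that on $n$ data points it is $\eps$-differentially private and needs time $O(mn\log(n)+m^2n)$ and space $O(m^2n)$. The proof passes through an auxiliary discrete mechanism and two inductions over sets of monotone sequences. We replace these steps with one cancellation: each round of the sampler contributes a ratio of consecutive normalizers to the output density, and the ratios telescope. We also replace the Fast Fourier Transform with two prefix sums, which lowers the time to $O(m^2n)$ on sorted data. The resulting proof is elementary and self-contained.
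\end{abstract}

\section{Introduction}
Sensitive data is often published through its quantiles. A hospital, for instance, might report the deciles of its patients' lengths of stay. Since an exact decile is typically some patient's record, the report should be randomized, and \emph{differential privacy}~\cite{DMNS06} specifies how little its distribution may depend on any one person.

Gillenwater, Joseph, and Kulesza~\cite{GJK21} proposed scoring a whole vector of estimates $o_1\le\cdots\le o_m$ by how well it divides the data, and then applying the exponential mechanism~\cite{MT07} once. It is easy to see that the resulting distribution is private. The substance of their main theorem is that an efficient algorithm, \algo, samples from exactly this distribution.

Their proof of exactness has three stages. The first integrates the target density to obtain a distribution over nondecreasing sequences of gaps between data points, with a correction for repeated gaps \cite[Lemma 5]{GJK21}. The second is a forward induction that identifies each entry of a dynamic programming table with a sum over such sequences. The third is a backward induction that identifies each random choice with a conditional marginal of the discrete distribution.

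In this work, we start from the algorithm and compute the density of its output at a single point. Only one sequence of choices leads to that point, so the density is a product, and the product telescopes. We never need to know what the table entries count. The discrete mechanism, the sums over sequences, and the conditional marginals all drop out of the argument.

\subsection{Contributions}
\begin{enumerate}
\item We prove that \algo{} is exact by a single telescoping product, which replaces all three stages above (Section~\ref{subsec:sampling}). The proof applies to the original algorithm, for arbitrary quantiles and for data that may contain ties.
\item We evaluate the algorithm's recursion with two prefix sums in place of the Fast Fourier Transform (FFT). This completes an elementary proof of \cite[Theorem 1]{GJK21} and removes the $mn\log(n)$ term from the running time (Section~\ref{subsec:time}).
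\end{enumerate}

\subsection{Related Work}
The closest work is that of Gillenwater, Joseph, and Kulesza~\cite{GJK21}, which extends the single-quantile mechanism of Smith~\cite{S11}. The utility function, its sensitivity bound, the recursion for the table $\alpha$, and the sampler below are all theirs. We know of no other proof of their theorem. Lalanne, Gastaud, Grislain, Garivier, and Gribonval~\cite{LGGGG22} reuse the sampler with different weights to implement the inverse sensitivity mechanism. Kaplan, Schnapp, and Stemmer~\cite{KSS22} give a simple and faster recursive algorithm for private quantiles. However, it has a different output distribution, so its analysis does not apply to \algo.

Both of our tools are familiar in other settings. Walking backward through a recursion with probabilities that telescope is the principle behind the recursive method of Nijenhuis and Wilf~\cite{NW78} for generating combinatorial objects. Fearnhead~\cite{F06} uses recursions in a similar way to sample changepoints one segment at a time. Our observation is that the cancellation can include the continuous uniform draws of \algo, so that no discrete target distribution is needed. Linear-time multiplication by the matrix $(e^{-c|i-i'|})_{i,i'}$ is also known; see, for example, its use in optimal transport by Liao, Chen, Wang, Bai, Jin, and Wu~\cite{LCWBJW22}. Lemma~\ref{lem:prefix} is a shifted and truncated form of that idea.

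\section{Preliminaries}
Fix public integers $m,n\ge1$, bounds $a<b$, and a privacy parameter $\eps>0$, and write $[m]=\{1,\ldots,m\}$. A database $X$ is a multiset of $n$ points in $[a,b]$, presented as $x_1\le\cdots\le x_n$.\footnote{This is the input format of \cite[Algorithm 1]{GJK21}. Arbitrary real data can first be clamped to $[a,b]$ and sorted. Doing so maps neighbors to neighbors and adds time $O(n\log(n))$.} Like~\cite{GJK21}, we call two databases \emph{neighbors} if one is obtained from the other by changing at most one point.

\begin{definition}[Dwork, McSherry, Nissim, and Smith~\cite{DMNS06}]
An algorithm $\mathcal{A}$ is \emph{$\eps$-differentially private} ($\eps$-DP) if $\mathbb{P}[\mathcal{A}(X)\in Y]\le e^\eps\,\mathbb{P}[\mathcal{A}(X')\in Y]$ for all neighbors $X,X'$ and all measurable sets $Y$.
\end{definition}

Privacy will come from the exponential mechanism, whose standard proof we include.

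\begin{lemma}[McSherry and Talwar~\cite{MT07}]
\label{lem:exp}
Let $O\subset\mathbb{R}^m$ have finite positive volume, and let $u(X,\cdot)$ be bounded and measurable on $O$ for each $X$. Suppose $\Delta>0$ and $|u(X,o)-u(X',o)|\le\Delta$ for all $o\in O$ and all neighbors $X,X'$. Then releasing a point of $O$ with density proportional to $\exp(\eps u(X,o)/(2\Delta))$ is $\eps$-DP.
\end{lemma}
\begin{proof}
Passing to a neighbor changes $\exp(\eps u(X,o)/(2\Delta))$ by a factor between $e^{-\eps/2}$ and $e^{\eps/2}$ at every $o$. The same therefore holds for its integral, and the density changes by a factor of at most $e^\eps$.
\end{proof}

We also use the fact that $k$ independent uniform points from an interval of length $\tau>0$, once sorted, have density $k!/\tau^k$ on the increasing $k$-tuples in that interval. This holds because each such tuple arises from $k!$ unsorted ones.

Costs are measured in the real-number model implicit in~\cite{GJK21}: arithmetic, comparisons, exponentials, and uniform draws take unit time, and a number takes unit space. In particular, one can draw from a list of $N$ weighted items in time $O(N)$.

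\section{\algo}
We describe the target distribution in Section~\ref{subsec:target}, show that \algo{} samples from it in Section~\ref{subsec:sampling}, and bound the cost in Section~\ref{subsec:time}.

\subsection{Target Distribution}
\label{subsec:target}
Let $0\le q_1<\cdots<q_m\le1$ be the requested quantiles. Put $q_0=0$, $q_{m+1}=1$, and $n_j=(q_j-q_{j-1})n$ for $j\in[m+1]$. Outputs lie in $O=\{o\in\mathbb{R}^m \mid a\le o_1\le\cdots\le o_m\le b\}$. The \emph{ranks} of $o\in O$ are
\[
i_0=0,\qquad i_j=|\{x\in X\mid x<o_j\}|\quad\text{for }j\in[m],\qquad i_{m+1}=n.
\]
Thus $i_j-i_{j-1}$ counts the data in the $j$th of the bins $[a,o_1),[o_1,o_2),\ldots,[o_m,b]$, and $n_j$ is the count we would like that bin to have. The utility function of~\cite{GJK21} is
\[
u(X,o)=-\sum_{j=1}^{m+1}|i_j-i_{j-1}-n_j|.
\]
Changing one data point alters at most two bin counts, each by one, so Lemma~\ref{lem:exp} applies with $\Delta=2$. Set $c=\eps/4$ and $w_j(d)=e^{-c|d-n_j|}$. An algorithm is then $\eps$-DP if its output density on $O$ is proportional to
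\begin{equation}
\label{eq:target}
e^{c\,u(X,o)}=\prod_{\ell=1}^{m+1}w_\ell(i_\ell-i_{\ell-1}).
\end{equation}

\subsection{Exact Sampling}
\label{subsec:sampling}
Put $x_0=a$, $x_{n+1}=b$, and $I=\{0,\ldots,n\}$. For $i\in I$, \emph{gap $i$} is the open interval $(x_i,x_{i+1})$, of length $\tau(i)=x_{i+1}-x_i\ge0$. Every point of gap $i$ has rank $i$.

\algo{} places its estimates from right to left, visiting one gap per round. In \emph{state} $(j,r)$, the estimates $o_1,\ldots,o_j$ remain to be placed and $i_{j+1}=r$. The initial state is $(m,n)$. A \emph{move} $(i,k)\in I\times[j]$ places the last $k$ remaining estimates in gap $i$ and leads to state $(j-k,i)$. The first move may use any gap, and every later move must have $i<r$.

The probabilities of the moves come from two tables. Let $Z_0(r)=w_1(r)$ for $r\in I$, and for $j=1,\ldots,m$ let
\begin{gather}
\alpha(j,i,1)=\tau(i)\,Z_{j-1}(i),\qquad
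\alpha(j,i,k)=\frac{\tau(i)\,w_j(0)}{k}\,\alpha(j-1,i,k-1)\quad(2\le k\le j),\label{eq:alpha}\\
Z_j(r)=\sum_{\text{moves }(i,k)\text{ from }(j,r)}\alpha(j,i,k)\,w_{j+1}(r-i).\label{eq:Z}
\end{gather}
Here $i$ and $r$ range over $I$, except that $Z_m$ is needed only at $r=n$. The sampler is Algorithm~\ref{alg:algo}. It is \cite[Algorithm 1]{GJK21} with a name, $Z$, given to the normalizer of each draw; Appendix~\ref{app:notation} matches the notation.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE {\bfseries Input:} database $X$, bounds $a<b$, quantiles $q_1,\ldots,q_m$, privacy parameter $\eps$
\STATE Compute $\alpha$ and $Z$ from \eqref{eq:alpha} and \eqref{eq:Z}, and set $(j,r)=(m,n)$
\WHILE{$j>0$}
\STATE Draw a move $(i,k)$ from state $(j,r)$ with probability $\alpha(j,i,k)\,w_{j+1}(r-i)/Z_j(r)$
\STATE Draw $k$ independent uniform points in gap $i$, and sort them to get $o_{j-k+1},\ldots,o_j$
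\STATE Set $(j,r)=(j-k,i)$
\ENDWHILE
\STATE Output $(o_1,\ldots,o_m)$
\end{algorithmic}
\caption{\algo~\cite{GJK21}}
\label{alg:algo}
\end{algorithm}

The key to the proof is that the weight of a move has the normalizer of the next state as a factor. Indeed, unrolling \eqref{eq:alpha} gives
\begin{equation}
\label{eq:key}
\alpha(j,i,k)=Z_{j-k}(i)\cdot\frac{\tau(i)^k}{k!}\prod_{\ell=j-k+2}^{j}w_\ell(0),
\end{equation}
where the product is empty for $k=1$. In particular, the algorithm is well defined. Some gap $i$ is nonempty, so the move $(i,m)$ shows that $Z_m(n)>0$. Moreover, any move of positive probability uses a nonempty gap and leads to a state with positive normalizer.

\begin{lemma}
\label{lem:density}
The output of \algo{} has density $e^{c\,u(X,o)}/Z_m(n)$ on $O$.
\end{lemma}
\begin{proof}
Fix $o\in O$ whose coordinates are distinct and lie in gaps. The other points of $O$ form a set of volume zero, which the algorithm hits with probability zero. Since no gap is visited twice, exactly one sequence of moves can produce $o$: it visits the occupied gaps from right to left and places all coordinates in each gap at once. The normalizers of its states are positive, because the last is $Z_0(i_1)>0$ and, by \eqref{eq:Z} and \eqref{eq:key}, each is at least a positive multiple of the next.

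Consider the round of this sequence that starts in state $(j,i_{j+1})$. Its move is $(i,k)$, where $i=i_{j-k+1}=\cdots=i_j$. By \eqref{eq:key}, the probability of the move times the density of its sorted uniform points is
\begin{equation}
\label{eq:round}
\frac{\alpha(j,i,k)\,w_{j+1}(i_{j+1}-i)}{Z_j(i_{j+1})}\cdot\frac{k!}{\tau(i)^k}
=\frac{Z_{j-k}(i_{j-k+1})}{Z_j(i_{j+1})}\prod_{\ell=j-k+2}^{j+1}w_\ell(i_\ell-i_{\ell-1}).
\end{equation}
The density at $o$ is the product of \eqref{eq:round} over the rounds. From one round to the next, $j$ becomes $j-k$. Hence the ratios telescope, and the ranges of $\ell$ partition $\{2,\ldots,m+1\}$. Since $Z_0(i_1)=w_1(i_1-i_0)$, the product is
\[
\frac{Z_0(i_1)}{Z_m(n)}\prod_{\ell=2}^{m+1}w_\ell(i_\ell-i_{\ell-1})=\frac{e^{c\,u(X,o)}}{Z_m(n)}.\qedhere
\]
\end{proof}

\subsection{Efficient Sampling}
\label{subsec:time}
Evaluating \eqref{eq:Z} separately for each $r$ would take time quadratic in $n$. We avoid this by splitting the sum where the expression inside the absolute value in $w_{j+1}$ changes sign.

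\begin{lemma}
\label{lem:prefix}
Let $1\le j<m$. Given $A(i)=\sum_{k\in[j]}\alpha(j,i,k)$ for all $i\in I$, all the values $Z_j(r)$ can be computed in total time and space $O(n)$.
\end{lemma}
\begin{proof}
Tabulate the two prefix sums $P_\pm(t)=\sum_{i\in I,\,i<t}A(i)e^{\pm ci}$ for $t\in I$. This also gives their values at every real $t\le n$, since $P_\pm(t)=P_\pm(\lceil t\rceil)$ and both vanish for $t\le0$. With $t=r-n_{j+1}\le r$,
\[
Z_j(r)=\sum_{i<r}A(i)\,e^{-c|t-i|}=e^{-ct}P_+(t)+e^{ct}\bigl(P_-(r)-P_-(t)\bigr).
\]
As $\lceil t\rceil=r-\lfloor n_{j+1}\rfloor$ is a fixed shift of $r$, each value takes constant time.
\end{proof}

We can now prove the main theorem of~\cite{GJK21}, which is the first sentence below.

\begin{theorem}
\label{thm:main}
\algo{} is $\eps$-DP and runs in time $O(mn\log(n)+m^2n)$ and space $O(m^2n)$. When $Z$ is computed by Lemma~\ref{lem:prefix}, the time is $O(m^2n)$.
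\end{theorem}
\begin{proof}
By Lemma~\ref{lem:density}, the output density is proportional to \eqref{eq:target}, so privacy follows from Lemma~\ref{lem:exp}.

\textbf{Time analysis.} For each $j$, computing $\alpha(j,\cdot,\cdot)$ and $A$ takes time $O(mn)$. Computing $Z_j$ then takes time $O(n)$, by Lemma~\ref{lem:prefix} if $j<m$ and as a single sum if $j=m$. There are at most $m$ rounds, each of which chooses among $O(mn)$ moves, and drawing and sorting the $m$ estimates takes time $O(m^2)$ overall. The total is $O(m^2n)$.

\textbf{Space analysis.} The table $\alpha$ has $O(m^2n)$ entries, and everything else fits in space $O(mn)$.
\end{proof}

\textbf{The original implementation.} For $1\le j<m$, the values $Z_j(r)$ are entries of the convolution of $A$ with $(0,w_{j+1}(1),\ldots,w_{j+1}(n))$, and~\cite{GJK21} computes them by the FFT. The FFT convolves two sequences of length $N$ in time $O(N\log(N))$ and space $O(N)$~\cite{CT65}. Using it in place of Lemma~\ref{lem:prefix} produces the same tables and adds time $O(mn\log(n))$. The proof above thus gives the first sentence of Theorem~\ref{thm:main} for that implementation too.

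\textbf{Space improvement.} Equation~\eqref{eq:key} also reduces the space to $O(mn)$. While building $Z$, keep only the two most recent layers $\alpha(j,\cdot,\cdot)$. While sampling, rebuild the layer needed in each round from $Z$. This takes time $O(mn)$ per round, because raising $k$ by one multiplies the coefficient of $Z$ in \eqref{eq:key} by $\tau(i)\,w_{j-k+1}(0)/(k+1)$.

\section{Future Directions}
We verified \algo{} by multiplying out the density of one execution. Lemma~\ref{lem:density} uses only the positivity of the weights $w_j$, so the same calculation covers any utility that is a sum of real-valued functions of the individual bin counts. Our analysis, like the original, assumes exact arithmetic. The subtraction in Lemma~\ref{lem:prefix} can lose precision in floating point, and we make no claim about its numerical behavior. A natural next step is a finite-precision sampler with a pure privacy guarantee and comparable cost. Equation~\eqref{eq:round} may help there, since it shows how a relative error in each move's probability enters the output density.

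\appendix
\section{Comparison With the Original Pseudocode}
\label{app:notation}
The symbols $\alpha$ and $\tau$ mean the same here as in~\cite{GJK21}. That paper's $u_Q$ is our $u$, its $\phi(i,i',j)$ is our $w_j(i'-i)$ for $i\le i'$, and its $\hat\alpha(j,\cdot)$ is the vector $A$ of Lemma~\ref{lem:prefix}. Its initial value $\alpha(1,i,1)=\phi(0,i,1)\tau(i)$ and its recursion
\[
\alpha(j,i,1)=\tau(i)\sum_{i'<i}\phi(i',i,j)\,\hat\alpha(j-1,i')
\]
both read $\alpha(j,i,1)=\tau(i)Z_{j-1}(i)$ in our notation. The recursion for $k>1$ and the weights of the moves are identical to ours.

There are two differences in presentation. First, the original pseudocode leaves the strict inequality between successive gaps implicit, both in its matrix product and in its sampling loop. The accompanying text and proof \cite[Section 3.3 and Appendix A]{GJK21} impose it in both places, and we follow them. Second, the original makes all uniform draws after the last move and then sorts them together. The moves do not depend on these draws, and the gaps are disjoint and ordered, so drawing and sorting within each round gives the same output distribution.

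\end{document}
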